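# SPECTRAL COMPETITIVE RATIO OF ONLINE SUBSPACE SELECTION: FOLLOW-THE-LEADER IS LINEAR, THE OPTIMUM IS NEARLY LOGARITHMIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online subspace selection, a learner commits to an $m$-dimensional subspace of $\mathbb R^d$ and then projects the next data vector onto it. We ask how much error the learner must accumulate in its *worst direction*, compared with the best fixed subspace. For subset selection, Follow-The-Leader (FTL) is 1-competitive in this sense. For subspaces, we show that its ratio lies between $m/4$ and $2d$, and that every deterministic algorithm has ratio $\Omega(\log\min\{m,d-m\})$. We then give a deterministic polynomial-time algorithm, `TRIM`, with ratio $O(\log d\,(\log\log d)^4)$. It uses exactly $m$ dimensions and needs no eigengap or diversity assumption. The optimal deterministic ratio, in the worst case over $m$, is therefore $(\log d)^{1+o(1)}$. Randomization cannot make the ratio constant.

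## 1 INTRODUCTION

Online principal component analysis (PCA) is the matrix version of selecting a subset of experts, and guarantees for the cumulative loss often carry over from subsets to subspaces (Warmuth & Kuzmin, 2008). Anonymous (n.d.) follows this route for the competitive ratio of FTL. That paper proves that FTL is $d$-competitive with $d$ experts, and obtains ratio $O(d)$ for subspaces under two assumptions on the data.

Its potential function for experts, $\sum_i\min(L_{n,i},L_n^*+1)$, caps the contribution of each expert separately. This reflects a stronger property of FTL: no single expert ever costs it much more than the benchmark. For subspaces, experts become directions, and the cost of a unit direction $u$ is $\sum_n\langle u,P_nx_n\rangle^2$, where $P_nx_n$ is the residual in round $n$. This is the squared error seen by anyone who reads the feature $u$ from the compressed data. If the $x_n$ are parameters of linear bandit tasks, it is the squared error that the representation causes in the rewards of action $u$.

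Offline, one subspace minimizes both the total error and the error in the worst direction (Mirsky, 1960). This suggests a question:

*How well can an online learner compete with the best subspace in every direction at once?*

We determine the answer for deterministic learners, in the worst case over $m$, up to a power of $\log\log d$. The ratio 1 for subsets does not carry over. FTL has ratio $\Theta(d)$ when $m=\Theta(d)$ (Theorem 2). A logarithmic ratio is unavoidable (Theorem 4), and `TRIM` nearly attains it (Theorem 3). Even randomized learners can be forced to ratio $\Omega((\log\log d)^2)$ (Theorem 5), although they achieve ratio $1+\epsilon$ for the total error.

### 1.1 Related work

#### 1.1.1 Competitive ratio and online PCA

Warmuth & Kuzmin (2008) and Nie et al. (2016) give randomized algorithms with small regret in our protocol. Anonymous (n.d.) and Duong et al. (2026) turn competitive ratios in this protocol into regret bounds for multi-task linear bandits. All of these results concern the total error. That error can be $d-m$ times our benchmark even for the best fixed subspace.

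#### 1.1.2 Spectral guarantees

Boutsidis et al. (2015) and Bhaskara et al. (2019) study a different protocol. The learner embeds $x_n$ after seeing it, may use more than $m$ dimensions, and is evaluated with a decoder chosen in hindsight. The closest work to ours is Karnin & Liberty (2015), who obtain spectral bounds in that protocol. Price & Xun (2024) study the final vector output by streaming PCA on adversarial data. We know of no earlier study of the spectral ratio for exactly $m$ dimensions chosen in advance. Table 1 compares the settings.

| Algorithm | Chosen before $x_n$ | Dimension | Error | Guarantee |
|---|---|---|---|---|
| Warmuth & Kuzmin (randomized) | Yes | $m$ | total | ratio $1+\epsilon$ |
| FTL (Anonymous) | Yes | $m$ | total | ratio $O(d)$, with assumptions |
| Karnin & Liberty | No | $O(m\log N/\epsilon^2)$ | spectral | $\lambda_{m+1}+\epsilon\lambda_1$ |
| FTL (Theorem 2) | Yes | $m$ | spectral | ratio in $[m/4,2d]$ |
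| `TRIM` (Theorem 3) | Yes | $m$ | spectral | ratio $O(\log d\,(\log\log d)^4)$ |
| Any deterministic (Theorem 4) | Yes | $m$ | spectral | ratio $\Omega(\log\min\{m,d-m\})$ |

Table 1: Guarantees for $N$ vectors whose covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

Our proofs borrow several ideas:

- Retaining directions of large residual energy comes from Boutsidis et al. (2015). Counting directions by volume appears in Bhaskara et al. (2019).
- Our tracker is related to the least-squares tracker of Yang (1995), and we use matrix exponential weights (Tsuda et al., 2005).
- The dyadic bound for triangular truncation and the Hilbert-matrix example are classical (Kwapień & Pełczyński, 1970).
- Nested random subsets are a standard device in load-balancing lower bounds (Azar et al., 1995).

## 2 PROBLEM SETUP

Fix $1\le m<d$. In round $n$, the learner chooses an $m$-dimensional subspace. Let $P_n$ be the orthogonal projection onto its complement. The learner then sees $x_n\in\mathbb R^d$ with $\|x_n\|\le1$. The horizon $N$ is unknown. Define

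$$C_N=\sum_{n=1}^N x_nx_n^\top,\qquad R_N=\sum_{n=1}^N P_nx_nx_n^\top P_n .$$

The usual compression loss is $\operatorname{tr}R_N$. The loss in the worst direction is the spectral norm $\|R_N\|$, and the best fixed subspace achieves $\lambda_{m+1}(C_N)$. A learner is **spectrally $\alpha$-competitive** if, on every sequence,

$$\|R_N\|\le \alpha\,\lambda_{m+1}(C_N)+\alpha_0,$$

where $\alpha_0$ may depend on $d$ and $m$. For a randomized learner, we use $\mathbb E\|R_N\|$ and fix the sequence in advance.

**Notation.** $P_U$ is the orthogonal projection onto $U$, and $U\ominus S=U\cap S^\perp$. The matrix with columns $v_n$ is $[v_n]$. We write $\|v\|_\rho^2=v^\top\rho v$, and $\lesssim$ hides absolute constants.

## 3 THE SPECTRAL COMPETITIVE RATIO OF FOLLOW-THE-LEADER

### 3.1 Online subset selection

Here the learner selects $d-m$ of $d$ experts, whose losses lie in $[0,1]$. The *charge* of an expert is its total loss over the rounds in which it was selected. The best fixed subset has maximum charge $L_{(d-m)}$, the $(d-m)$-th smallest cumulative loss.

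**Proposition 1.** *Under FTL, every expert has charge at most $L_{(d-m)}+1$.*

This is implicit in the potential of Anonymous (n.d.). A proof is in Appendix A.

### 3.2 Online subspace selection

FTL plays a top-$m$ eigenspace of $C_{n-1}$.

**Theorem 2.** *With any tie-breaking rule, FTL satisfies $\|R_N\|\le 2d(\lambda_{m+1}(C_N)+1)$, and is not spectrally $\alpha$-competitive for any $\alpha<m/4$.*

The proof is in Appendix B. Subspaces differ from subsets because a vector orthogonal to $u$ can leave a residual along $u$. Errors from $m$ different directions can thus be steered into one.

## 4 NEAR-OPTIMAL SUBSPACE SELECTION IN SPECTRAL NORM

### 4.1 Algorithm

We describe `TRIM` for sequences with $\lambda_{m+1}(C_N)\le1$. Doubling removes this restriction. Let $d\ge16$, and set

$$\Lambda=c_0\log_2d,\qquad \ell=\log_2\Lambda,\qquad \kappa=c_1\ell^2,$$

where $c_0,c_1$ are sufficiently large absolute constants. Let $s(C)$ be the number of indices $i\le m$ with $\lambda_i(C)\le\Lambda$.

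**High-level overview.** The algorithm has two levels.

- The lower level tracks the data with a subspace $V$ of dimension $m+q$, obtained by ridge regression on a reference subspace $U$. The surplus $q$ is at most $\ell$ times the number of principal directions that were weak when the current phase began.
- The upper level removes $q$ dimensions from $V$. It uses matrix weights to keep the resulting error away from directions that are already overcharged.

**Algorithm 1** `TRIM`

To *start a phase*, let $U$ be a top-$m$ eigenspace of $\tilde C$, let $s=s(\tilde C)$, and let $Y$ be the empty matrix.

Initialize $\tilde C=W=0$ and start a phase. In each round:

1. Set $D=\Lambda(\Lambda I+\tilde C)^{-1}$, $V=D^{-1}U$, $q=\dim U-m$, and $\rho=e^W/\operatorname{tr}e^W$.
2. Obtain a $q$-dimensional subspace $S\subseteq U$ from Algorithm 2 (Appendix C.1). **Play $V\cap S^\perp$.**
3. Observe $x$ and compute
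$$\hat x=P_Vx,\quad r=x-\hat x,\quad b=\hat x-P_{V\cap S^\perp}x,\quad y=D^{-1}r,\quad g=D\hat x,\quad \tilde x=\hat x+y .$$
4. Add $\tilde x\tilde x^\top$ to $\tilde C$. Add $\frac1{16\kappa}bb^\top-\frac14gg^\top$ to $W$. Append the column $y$ to $Y$.
5. If $s\ge1$ and $s(\tilde C)\le s/2$, start a phase. Otherwise, while $YY^\top$ has a unit eigenvector in $U^\perp$ with eigenvalue at least $400$, add it to $U$.

**Theorem 3.** *On every sequence, `TRIM` with doubling satisfies*

$$\|R_N\|\le O\big(\log d\,(\log\log d)^4\big)\,\big(\lambda_{m+1}(C_N)+1\big).$$

The proof is in Appendix C.2. Each round takes $O(\log\log d)$ eigendecompositions and products of matrices of order at most $d$.

**Comparison with FTL.** For $m=\Theta(d)$, the ratio falls from $\Theta(d)$ to $(\log d)^{1+o(1)}$. Neither the ratio nor the additive term depends on $N$ or $\lambda_1(C_N)$.

### 4.2 Lower bound

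**Theorem 4.** *If $\min\{m,d-m\}$ exceeds an absolute constant, every deterministic spectrally $\alpha$-competitive learner has $\alpha=\Omega(\log\min\{m,d-m\})$.*

Theorems 3 and 4 match up to a factor $O((\log\log d)^4)$ whenever $\min\{m,d-m\}\ge d^{\Omega(1)}$.

The idea is that a learner with loss at most $T$ can be forced to tilt $p$ directions, one after another, by an angle of order $T^{-1/2}$. Its residuals then contain one triangle of a Hilbert matrix, which costs order $(\log^2p)/T$. Hence $T\gtrsim\log p$.

**Theorem 5.** *For infinitely many $d$ there is an $m$ such that every randomized spectrally $\alpha$-competitive learner has $\alpha=\Omega((\log\log d)^2)$.*

Both proofs are in Appendix C.3.

## 5 DISCUSSION AND FUTURE WORK

The worst-direction loss separates subsets from subspaces. The optimal deterministic ratio is at most 1 for subsets and is $(\log d)^{1+o(1)}$ for subspaces, in the worst case over $m$.

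Three gaps remain. We have not removed the factor $(\log\log d)^4$. We do not know whether $d$ in Theorem 3 can be replaced by $\min\{m,d-m\}$. For randomized learners, our bounds leave the range between $(\log\log d)^2$ and $(\log d)^{1+o(1)}$ open.

## REFERENCES

Anonymous. Competitive ratio and its application in sequential representation learning for multi-task linear bandits. Manuscript under review, n.d.

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.

A. Bhaskara, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Residual based sampling for online low rank approximation. *FOCS*, 2019.

C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty. Online principal components analysis. *SODA*, 2015.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

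Z. Karnin and E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 1960.

H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *Journal of the London Mathematical Society*, 1974.

J. Nie, W. Kotłowski, and M. K. Warmuth. Online PCA with optimal regret. *JMLR*, 2016.

E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.

K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

B. Yang. Projection approximation subspace tracking. *IEEE Transactions on Signal Processing*, 1995.

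## A ONLINE SUBSET SELECTION

*Proof of Proposition 1.* Consider the last round in which FTL selects a given expert. Before that round, its cumulative loss was at most the $(d-m)$-th smallest one, which is at most $L_{(d-m)}$. The round adds at most 1. □

## B ONLINE SUBSPACE SELECTION

For $G\succeq0$, let $\mathcal L_G(\theta)$ be the span of the eigenvectors with eigenvalue at most $\theta$. Let $\Phi_\theta(G)=\operatorname{tr}(\theta I-G)_+$. Up to sign and a constant, this is the capped potential $\sum_i\min(\lambda_i,\theta)$.

**Lemma 6.** *If $\|h\|\le1$ and $P$ projects onto $\mathcal L_G(\theta)$, then*

$$\Phi_{\theta+1}(G)-\Phi_{\theta+1}(G+hh^\top)\ge\tfrac12\|Ph\|^2 .$$

*Proof.* Let $K=(\theta+1)I-G$, so that $K_+\succeq P$. Let $Q$ project onto the positive eigenspace of $K-hh^\top$. The left side equals

$$\operatorname{tr}K_+-\operatorname{tr}(QK)+\|Qh\|^2\ \ge\ \operatorname{tr}((I-Q)K_+)+\|Qh\|^2\ \ge\ \|P(I-Q)\|_F^2+\|Qh\|^2 .$$

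Finally, $\|Ph\|\le\|P(I-Q)\|_F+\|Qh\|$. □

*Proof of Theorem 2.* Let $\theta=\lambda_{m+1}(C_N)$. The range of $P_n$ lies in $\mathcal L_{C_{n-1}}(\theta)$. Lemma 6 therefore gives $\operatorname{tr}R_N\le2\Phi_{\theta+1}(0)=2d(\theta+1)$.

For the lower bound, work in the span of orthonormal vectors $u,e_1,\dots,e_m$. Put $v_i=(u+e_i)/\sqrt2$ and fix $\epsilon\in(0,1)$. A cycle starts with covariance $cI$. For $i=1,\dots,m$:

1. Present vectors with total covariance $\epsilon(I-v_iv_i^\top)$.
2. Present $e_i$.
3. Present $\sqrt\epsilon\,v_i$.

End the cycle by presenting $u$. The covariance is now $(c+1+m\epsilon)I$.

Before step 2, the covariance is $(c+(i-1)\epsilon)I+\sum_{j<i}e_je_j^\top+\epsilon(I-v_iv_i^\top)$. Its smallest eigenvalue is simple, with eigenvector $v_i$. The residual of $e_i$ is thus $v_i/\sqrt2$, which adds $1/4$ to $u^\top Ru$. Repeating the cycle gives $\alpha\ge m/(4+4m\epsilon)$. Let $\epsilon\to0$. □

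## C NEAR-OPTIMAL SUBSPACE SELECTION IN SPECTRAL NORM

### C.1 Algorithm details

Set $\delta=50/\sqrt\Lambda$ and $J=\lceil\log_2(24\Lambda)\rceil$. For large $c_0$ we have $\delta\le1/4$ and $J\le2\ell$.

In a given round, let $G$ be the compression of $\tilde C$ to $U$. Let $\bar D=\Lambda(\Lambda I+G)^{-1}$, an operator on $U$. If $s\ge1$, let $j^*$ maximize $2^{-j}\dim\mathcal L_G(\Lambda+j)$ over integers $j\ge0$, and define

$$\mathcal N=\mathcal L_G(4),\quad \mathcal L=\mathcal L_G(\Lambda+j^*),\quad p=\dim\mathcal L,\quad p'=p-q,\quad k=\lceil p'/(4J)\rceil .$$

Define a quadratic form on $U$ by

$$\varphi(v)=\|v\|_\rho^2+\|\bar Dv\|_\rho^2+\delta^{-2}\|P_{V^\perp}v\|_\rho^2 .$$

**Algorithm 2** Trimming routine

If $q=0$, return $\{0\}$. Otherwise:

1. Let $S_1$ be the span of the $\max(q-k,0)$ lowest eigenvectors of $\varphi$ restricted to $\mathcal N$.
2. Let $Q$ project onto $U\ominus S_1$. Choose any $p'$-dimensional subspace $\mathcal L'\subseteq\mathcal L\ominus S_1$.
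3. On $U\ominus S_1$, apply Lemma 10 to $H=Q\bar DQ$ and $\rho'=Q\rho Q+P_{\mathcal L'}/(\Lambda p')$. This gives a subspace $S'$.
4. Let $S_2$ be the span of the $\min(q,k)$ lowest eigenvectors of $\varphi$ restricted to $S'$. Return $S=S_1\oplus S_2$.

Lemma 11 verifies that these steps are well defined.

### C.2 Upper bound

Until the doubling step, assume $\lambda_{m+1}(C_N)\le1$. Fix an $m$-dimensional subspace $B$ with $\|P_{B^\perp}[x_n]\|\le1$.

Let $U_n,V_n,D_n$ be the values used in round $n$, and let $\tilde C_n,W_n$ be the values after it. The evolution of $\tilde C$, $U$ and $Y$ does not depend on $S$. There are at most $\log_2d+2$ phases.

Since $V_n^\perp=D_nU_n^\perp$, we have $y_n\perp U_n$ and $g_n\in U_n$. Define

$$a_n=\frac{D_n\tilde x_n}{\sqrt{\Lambda+\tilde x_n^\top D_n\tilde x_n}},\qquad A_n=[a_1,\dots,a_n].$$

The Sherman–Morrison formula gives $I-D_{n+1}=A_nA_n^\top$. Hence $\|A_n\|\le1$ and $A_nA_n^\top\preceq\tilde C_n/\Lambda$.

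Let $M_n$ be the $n\times n$ matrix whose $(j,i)$ entry is $a_j^\top y_i$ for $j<i$, and zero otherwise. Column $i$ of $A_nM_n$ is $(I-D_i)y_i$, so

$$[\tilde x_i]_{i\le n}=[x_i]_{i\le n}+A_nM_n,\qquad [r_i]_{i\le n}=[y_i]_{i\le n}-A_nM_n. \tag{1}$$

**Lemma 7 (Tracking).** *For every $n\le N$:*

*(i) $\|A_{n-1}^\top w\|\le\delta\|w\|$ for all $w\perp U_n$;*

*(ii) $\|M_n\|\le\sqrt\Lambda/2$;*

*(iii) $\|P_{B^\perp}[\tilde x_i]_{i\le n}\|\le2$, and hence $\lambda_{m+1}(\tilde C_n)\le4$.*

*Moreover, $\|P_{V_n^\perp}P_{U_n}\|\le2\delta$, $\|[r_n]\|\le2\sqrt\Lambda$, and $\|[g_n]\|\le3\sqrt\Lambda$.*

*Proof.* Claim (i) is trivial for $n=1$. Assume it through round $n$. We prove (ii) and (iii) for $n$, and then (i) for $n+1$.

*The norm of $Y$.* For $i\le n$ and $w\perp U_i$, claim (i) gives $\|w-D_iw\|\le\delta\|w\|$. Thus $\|D_iw\|\ge\|w\|/2$ and $\|P_{U_i}D_iw\|\le\delta\|w\|$. These imply $\|y_i\|\le2$ and $\|P_{V_i^\perp}P_{U_i}\|\le2\delta$.

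Within a phase, $U$ is invariant under $YY^\top$, because new columns are orthogonal to $U$ and $U$ grows by eigenvectors. A new column does not change $YY^\top$ on $U$. On $U^\perp$, all eigenvalues are below 400 before each round. Therefore $\|Y\|\le\sqrt{404}\le21$.

*Claim (ii).* Call a submatrix of $M_n$ a *rectangle* if its columns lie in one phase and all its row indices precede all its column indices. Applying (i) at its first column shows that a rectangle has norm at most $21\delta$.

The entries whose row and column lie in different phases form one rectangle per phase. The remaining entries form a block diagonal matrix with one block per phase, so it suffices to bound one such block.

Cut the phase into consecutive intervals, closing an interval once its sum of $\|a_j\|^2$ reaches $\delta^2$. Since $\sum_j\|a_j\|^2\le d$, there are at most $d/\delta^2+1\le d\Lambda$ intervals. In the diagonal block of an interval, the last row is zero and row $j$ has norm at most $21\|a_j\|$. Its Frobenius norm is therefore at most $21\delta$.

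Now bisect the list of intervals recursively. This splits the other entries into $\lceil\log_2(d\Lambda)\rceil$ layers, each a direct sum of rectangles. Altogether,

$$\|M_n\|\lesssim\delta\log(d\Lambda)\lesssim\log(d\Lambda)/\sqrt\Lambda ,$$

which gives (ii) for large $c_0$.

*Claim (iii).* Let $\nu$ be the norm in question. Then $\|P_{B^\perp}A_n\|\le\nu/\sqrt\Lambda$. By (1) and (ii), $\nu\le1+\nu/2$.

*Claim (i) for $n+1$.* Let $w\perp U_{n+1}$ be a unit vector, and let $n_0$ be the first round of the phase containing $n+1$. Then $w\perp U_{n_0}$, so (iii) gives $\|A_{n_0-1}^\top w\|\le2/\sqrt\Lambda$.

For $n_0\le i\le n$ we have $D_i\tilde x_i=g_i+r_i$ and $w\perp g_i$. Hence $|w^\top a_i|\le|w^\top r_i|/\sqrt\Lambda$. By (1),

$$\|A_n^\top w\|\le\frac{2+21+\|A_n^\top w\|\,\|M_n\|}{\sqrt\Lambda}.$$

By (ii), $\|A_n^\top w\|\le46/\sqrt\Lambda\le\delta$. This completes the induction.

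Summing over phases gives $\|[y_n]\|^2\le441(\log_2d+2)\le\Lambda$. The bound on $[r_n]$ follows from (1).

Finally, put $z_n=g_n+y_n=D_n\tilde x_n+(I-D_n)y_n$. Let $\Gamma$ be the diagonal matrix with entries $(\Lambda+\tilde x_n^\top D_n\tilde x_n)^{1/2}\le\sqrt{\Lambda+9}$. Then

$$[z_n]=A_N(\Gamma+M_N),\qquad \|\Gamma+M_N\|\le2\sqrt\Lambda. \tag{2}$$

Hence $\|[g_n]\|\le3\sqrt\Lambda$. □

**Lemma 8 (Surplus).** *Throughout each phase, $q\le s\ell$.*

*Proof.* Let $w_1,\dots,w_q$ be the vectors added so far in the phase, in order. Let $Z$ consist of the columns $z_n$ for the rounds present in $Y$.

Each $w_i$ is a left singular vector of $Y$ with singular value $\sigma_i\ge20$. The vectors $v_i=Y^\top w_i/\sigma_i$ are orthonormal, and $v_i$ vanishes on the rounds after $w_i$ was added. On the other rounds, $w_j\perp g_n$ for all $j\ge i$. So for $j\ge i$,

$$w_j^\top Zv_i=w_j^\top Yv_i=\sigma_i\mathbf 1\{i=j\}.$$

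The matrix $(w_j^\top Zv_i)$ is thus triangular, with determinant at least $20^q$.

Let $U^+$ be the span of the eigenvectors of $\tilde C$ with eigenvalue above $\Lambda$ at the start of the phase. It has dimension $m-s$ and is orthogonal to every $w_j$. Since $P_{U^+}\preceq2A_NA_N^\top$ and $\|P_{B^\perp}A_N\|\le2/\sqrt\Lambda$, we have $\|P_{B^\perp}P_{U^+}\|\le\sqrt{8/\Lambda}$. Hence $B^+=P_BU^+$ has dimension $m-s$. By the symmetry of principal angles, $\|(I-P_{U^+})P_{B^+}\|\le\sqrt{8/\Lambda}$.

Split $A_N$ along $B^+$, $B\ominus B^+$ and $B^\perp$. This shows that $(I-P_{U^+})A_N$ is within $5/\sqrt\Lambda$ of a matrix of rank at most $s$. By (2), the singular values of $(I-P_{U^+})Z$ are at most $2\sqrt\Lambda$, and at most $s$ of them exceed 10. Therefore $20^q\le(2\sqrt\Lambda)^s10^q$, which gives $q\le s\ell$. □

By Cauchy interlacing, $G$ has at most $m$ eigenvalues above 4. If $s\ge1$, it has fewer than $m-s/2$ eigenvalues above $\Lambda$. Together with Lemma 8, this gives, for $s\ge1$,

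$$\dim\mathcal N\ge q,\qquad p\ge\dim\mathcal L_G(\Lambda)>q+s/2,\qquad p\le3\ell p',\qquad j^*\le\log_2d\le\Lambda. \tag{3}$$

The last bound holds because the maximum defining $j^*$ is at least 1.

Put $h=P_U\hat x=P_U\tilde x$, so that $\|h\|\le1$. Projecting $\hat x=(I+\tilde C/\Lambda)g$ onto $U$ gives $g=\bar Dh$. Define $\varepsilon_n=0$ if $s=0$, and otherwise

$$\varepsilon_n=\frac{\|P_{\mathcal N}h\|^2}{s}+\frac{\|P_{\mathcal L}h\|^2}{\Lambda p}.$$

**Lemma 9 (Budget).** $\sum_n\varepsilon_n\lesssim\ell\log d$.

*Proof.* In each round $G$ becomes $G+hh^\top$, after which $U$ may be enlarged or reset. By interlacing, adding one dimension raises $\Phi_\theta(G)$ by at most $\theta$, and a reset does not raise it.

At the start of a phase, $\Phi_5(G)\le5s$. By Lemmas 6 and 8, the sum of $\|P_{\mathcal N}h\|^2$ over the phase is at most $10s(1+\ell)$. Summing over phases bounds the first term.

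For the second term, consider the phases with $s\ge1$ and the potential

$$\Psi=\Lambda s+\sum_{j\ge0}2^{-j}\Phi_{\Lambda+j+1}(G).$$

Write $p_j=\dim\mathcal L_G(\Lambda+j)$ and $\zeta=2^{-j^*}p\ge p_0\ge1$. We have

$$s\le2p_0,\qquad \Phi_{\Lambda+j+1}(G)\le\Lambda p_0+\sum_{i=1}^{j+1}p_i,\qquad 2^{-i}p_i\le\min(\zeta,2^{-i}d).$$

Therefore

$$\Psi\le4\Lambda p_0+4\sum_{i\ge1}2^{-i}p_i\le4\Lambda\zeta+4\zeta(\log_2d+2)\le5\Lambda\zeta .$$

By Lemma 6, adding $hh^\top$ lowers $\Psi$ by at least $2^{-j^*-1}\|P_{\mathcal L}h\|^2$. It thus lowers $\ln\Psi$ by at least $\|P_{\mathcal L}h\|^2/(10\Lambda p)$.

An enlargement raises $\Psi$ by at most $2\Lambda+4$, and so raises $\ln\Psi$ by at most $3/s$. This totals at most $3\ell$ per phase. Resets do not raise $\Psi$. Initially $\Psi\le4\Lambda d$, and $\Psi\ge\Lambda$ while $s\ge1$. Summing the changes of $\ln\Psi$ proves the claim. □

The next lemma replaces a positive contraction by a projection while controlling a weighted norm.

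**Lemma 10 (Rounding).** *Let $0\prec H\preceq I$ and $\rho'\succ0$ with $\operatorname{tr}\rho'\le2$. Let $\mathcal L'$ have dimension $p'\ge1$. Suppose that $v^\top Hv\ge\|v\|^2/3$ on $\mathcal L'$ and that $\rho'\succeq P_{\mathcal L'}/(\Lambda p')$. Then one can compute $\mu\ge1/(6\Lambda p')$ and a subspace $S'$ with $\dim S'>p'/(2J)$ such that*

$$P_{S'}\rho'P_{S'}\preceq6J\mu I,\qquad \mu P_{S'}\preceq12J\,H\rho'H .$$

*Proof.* Let $K=\rho'^{1/2}H\rho'^{1/2}$ and $\mu_j=2^j/(6\Lambda p')$. Split $K=K_0+K_1+\dots+K_J+K_\infty$ according to whether an eigenvalue lies in $(0,\mu_0]$, in $(\mu_{j-1},\mu_j]$, or above $\mu_J$.

The matrices $X_j=\rho'^{-1/2}K_j\rho'^{-1/2}$ sum to $H$. They satisfy

$$X_j\preceq\mu_j\rho'^{-1}\quad(0\le j\le J),\qquad X_j\preceq\frac2{\mu_j}H\rho'H\quad(1\le j\le J), \tag{4}$$

where the second bound follows from $K_j\preceq2K^2/\mu_j$.

Since $\operatorname{tr}K\le2$ and $\mu_J\ge4/p'$, the rank of $X_\infty$ is below $p'/2$. A unit vector $v\in\mathcal L'$ has $v^\top\rho'^{-1}v\le\Lambda p'$, so $v^\top X_0v\le1/6$. Thus $\sum_{j=1}^Jv^\top X_jv\ge1/6$ for every unit vector in $\mathcal L'\cap\ker X_\infty$. This space has dimension above $p'/2$.

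Let $T_j$ be the span of the eigenvectors of $X_j$ with eigenvalue at least $1/(6J)$. No unit vector of that space is orthogonal to all of $T_1,\dots,T_J$. So some $T_j$ has dimension above $p'/(2J)$. Take $S'=T_j$ and $\mu=\mu_j$. Both conclusions follow from $P_{S'}\preceq6JX_j$ and (4). □

**Lemma 11 (One round).** *For every $\rho\succ0$ of trace 1, Algorithm 2 is well defined, $\dim(V\cap S^\perp)=m$, and*

$$\|b\|_\rho^2\le\kappa\big(\|g\|_\rho^2+\ell\varepsilon_n\big).$$

*Proof.* If $q=0$, then $b=0$. Otherwise $s\ge1$ by Lemma 8, and (3) applies. It shows that $S_1$ and $\mathcal L'$ exist and that $v^\top\bar Dv\ge\|v\|^2/3$ on $\mathcal L$. So Lemma 10 applies. It gives $\dim S'\ge2k-1$, and hence $S_2$ exists.

By Lemma 7, $P_V$ is injective on $U$. Thus $V\cap S^\perp=V\ominus P_VS$ has dimension $m$.

The form $\varphi$ has trace at most 6. In steps 1 and 4, at least $k$ eigenvalues are as large as the largest selected one. Therefore $\varphi(v)\le6\|v\|^2/k$ on $S_1$ and on $S_2$, and $\varphi(v)\le12\|v\|^2/k$ on $S$.

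Write $b=P_V\beta$ with $\beta\in S$. Since $\hat x-b\perp S$, we have $P_Sb=P_Sh$, that is,

$$\beta=P_Sh+P_SP_{V^\perp}\beta .$$

The last term has norm at most $4\delta^2\|\beta\|$, so $\|\beta\|\le2\|P_Sh\|$. Now $b-P_Sh=P_SP_{V^\perp}\beta-P_{V^\perp}\beta$. The first and third terms of $\varphi$ give

$$\|b-P_Sh\|_\rho^2\lesssim\frac{\delta^2}{k}\|P_Sh\|^2\lesssim\frac{\|P_Sh\|^2}{\Lambda k}.$$

Split $P_Sh=P_{S_1}h+P_{S_2}h$. Using $1/(\Lambda k)\le24J\mu$ and the two conclusions of Lemma 10, we obtain

$$\|b\|_\rho^2\lesssim\frac{\|P_{\mathcal N}h\|^2}{k}+J\mu\|P_{S_2}h\|^2\lesssim\frac{\|P_{\mathcal N}h\|^2}{k}+J^2\|Q\bar DQh\|_{\rho'}^2. \tag{5}$$

On $U$, both $P_{\mathcal N}$ and $P_{\mathcal L}$ commute with the contractions $\bar D$, $Q$ and $P_{S_1}$. In particular, $\|P_{\mathcal L'}Q\bar DQh\|\le\|P_{\mathcal L}h\|$. Moreover,

$$Q\bar DQh=g-\bar D(P_{S_1}h)-P_{S_1}\bar DQh .$$

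The vectors $P_{S_1}h$ and $P_{S_1}\bar DQh$ lie in $S_1$ and have norm at most $\|P_{\mathcal N}h\|$. The first two terms of $\varphi$ then give

$$\|Q\bar DQh\|_{\rho'}^2\lesssim\|g\|_\rho^2+\frac{\|P_{\mathcal N}h\|^2}{k}+\frac{\|P_{\mathcal L}h\|^2}{\Lambda p'}.$$

Substitute this into (5). By (3), $k\ge s/(8J)$ and $p'\ge p/(3\ell)$. The claim follows for large $c_1$. □

*Proof of Theorem 3.* Let $\Xi_n=W_n-W_{n-1}$. We have $\|b_n\|,\|g_n\|\le1$, and $(X-X')^2\preceq2X^2+2X'^2$ for symmetric $X,X'$. Hence

$$e^{\Xi_n}\preceq I+\Xi_n+\Xi_n^2\preceq I+\tfrac18\big(\kappa^{-1}b_nb_n^\top-g_ng_n^\top\big).$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric $X,X'$. Together with Lemma 11, it gives

$$\ln\operatorname{tr}e^{W_n}\le\ln\operatorname{tr}e^{W_{n-1}}+\ell\varepsilon_n/8 .$$

Since $\operatorname{tr}e^{W_0}=d$, Lemma 9 yields $\lambda_1(W_N)\lesssim\ell^2\log d$. By Lemma 7,

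$$\sum_nb_nb_n^\top=16\kappa W_N+4\kappa\sum_ng_ng_n^\top\preceq O(\ell^4\log d)\,I .$$

The learner's residual is $r_n+b_n$, and $\|[r_n]\|^2\le4\Lambda$. Thus $\|R_N\|\lesssim\ell^4\log d$.

For a general sequence, let $\Delta_n$ be the least power of two that is at least $\lambda_{m+1}(C_{n-1})+1$. Restart Algorithm 1 whenever $\Delta_n$ changes, and give it the inputs $x_n/\sqrt{\Delta_n}$. Since $\lambda_{m+1}(C_n)\le\Delta_n$, every run meets our assumption. A run with value $\Delta$ contributes $O(\Delta\,\ell^4\log d)$ to $\|R_N\|$. The distinct values of $\Delta$ sum to at most $4(\lambda_{m+1}(C_N)+1)$. □

### C.3 Lower bound

For orthonormal vectors $f_1,\dots,f_p$, define

$$\xi_t=\frac1\pi\sum_{j\ne t}\frac{f_j}{t-j},\qquad t=1,\dots,p .$$

Hilbert's inequality states that the matrix with off-diagonal entries $1/(t-j)$ and zero diagonal has norm at most $\pi$ (see Montgomery & Vaughan, 1974). Hence $\sum_t\xi_t\xi_t^\top\preceq I$.

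*Proof of Theorem 4.* Let $p=\min\{d-m,\lfloor m^{1/5}\rfloor\}$, which is large by assumption. Set

$$T=\frac{\ln p}{65}\ge1,\qquad \epsilon=\frac1{\sqrt{32T}},\qquad \gamma=\frac{\epsilon}{\sqrt p}.$$

For every integer $\Delta\ge1$, we construct a sequence with $\lambda_{m+1}(C_N)\le3\Delta$ and $\|R_N\|>T\Delta$. Letting $\Delta\to\infty$ then gives $\alpha\ge T/3$.

*Construction.* Fix an $m$-dimensional subspace $E$ and orthonormal $f_1,\dots,f_p\in E^\perp$. The adversary runs stages $t=1,\dots,p$, with rounds of three types. Let $C^{(a)},C^{(b)},C^{(c)}$ be the covariances of the vectors of each type presented so far.

At the start of stage $t$, choose a unit vector $e_t\in E$, orthogonal to $e_1,\dots,e_{t-1}$, that minimizes $e_t^\top C^{(b)}e_t$. Define

$$B_t=\operatorname{span}\{\sqrt{1-\epsilon^2}\,e_j+\epsilon f_j:j\le t\}\oplus\big(E\ominus\operatorname{span}\{e_1,\dots,e_t\}\big),$$

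$$H_t=\operatorname{span}\{e_1,\dots,e_t,f_1,\dots,f_p\}.$$

The learner is deterministic, so its next projection $P$ is known. The adversary acts as follows.

- **(a)** If $\|PP_E\|>1/2$, present a top unit eigenvector of $P_EPP_E$.
- **(b)** Otherwise, if some unit $v\in B_t$ has $\|P_{H_t}Pv\|>\gamma$, present $v$.
- **(c)** Otherwise, present $\xi_t$.

A stage ends after $\Delta$ rounds of type (c). The whole sequence stops as soon as $\|R\|>T\Delta$, so $\|R\|\le2T\Delta$ throughout. Let $\tau$ be the last stage started.

*The benchmark is small.* In a round of type (a), the presented vector satisfies $P_EPv=\lambda v$ with $\lambda>1/4$. Hence

$$C^{(a)}\preceq16P_ERP_E\preceq32T\Delta\,I .$$

For type (b), we have $\gamma^2\operatorname{tr}C^{(b)}\le\operatorname{tr}(P_{H_\tau}R)\le4pT\Delta$. In particular, the sequence is finite.

We bound each covariance after compression to $B_\tau^\perp$. Type (c) contributes at most $\Delta$. Since $\|P_{B_\tau^\perp}P_E\|=\epsilon$, type (a) contributes at most $32T\Delta\epsilon^2=\Delta$. A vector $v\in B_t$ satisfies

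$$\|P_{B_\tau^\perp}v\|^2=\epsilon^2\sum_{t<j\le\tau}\langle v,e_j\rangle^2 .$$

By the choice of the $e_j$, type (b) contributes at most

$$\epsilon^2p\,\frac{\operatorname{tr}C^{(b)}}{m-p}\le\frac{4p^3T\Delta}{m-p}\le\Delta .$$

Thus $\lambda_{m+1}(C_N)\le3\Delta$.

*The learner must follow $B_t$.* Consider a round of type (c) in stage $t$. Here $\|P_{H_t}PP_{B_t}\|\le\gamma$ and $\|PP_{B_t}\|\le1/2+\epsilon<0.7$. The spaces $B_t$ and $\ker P$ have the same dimension. By the symmetry of principal angles, $\|v\|\le2\|P_{B_t}v\|$ for all $v\in\ker P$.

The space $H_t$ is invariant under $P_{B_t}$. So $\xi_t=z+w$ with $z\in H_t\cap B_t$ and $w\in H_t\cap B_t^\perp$, and

$$\|(I-P)w\|\le2\|P_{B_t}(I-P)w\|=2\|P_{B_t}Pw\|\le2\gamma .$$

Every unit $u\in E$ is an orthogonal sum of a vector in $H_t$ and a vector in $B_t$. Since $z$ lies in both spaces, $|u^\top Pz|\le2\gamma$. Therefore

$$|u^\top P\xi_t-u^\top P_{B_t^\perp}\xi_t|\le4\gamma\qquad\text{for all unit }u\in E. \tag{6}$$

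*The loss is large.* Suppose all $p$ stages finish with $\|R\|\le T\Delta$. Take $u=p^{-1/2}\sum_{j\le p}e_j$. Then

$$|u^\top P_{B_t^\perp}\xi_t|=\frac{\gamma\sqrt{1-\epsilon^2}}{\pi}\sum_{j<t}\frac1{t-j}\ge\frac{\gamma\ln t}4 .$$

For $t\ge p/2$ and large $p$, (6) gives $|u^\top P\xi_t|\ge\gamma(\ln p)/8$ in every round of type (c). Consequently,

$$u^\top R_Nu\ge\frac{p\Delta}2\cdot\frac{\gamma^2\ln^2p}{64}=\frac{\Delta\ln^2p}{4096\,T}>T\Delta ,$$

a contradiction. □

*Proof of Theorem 5.* For large $p$, let $d=p^{p+1}$ and $m=1+p+\dots+p^{p-1}$. Give $\mathbb R^d$ the orthonormal basis $f_j\otimes e_i$, with $j\le p$ and $i\le p^p$. We draw a sequence independently of the learner.

*Construction.* Let $I_1=\{1,\dots,p^p\}$. After stage $t$, draw a uniformly random subset $I_{t+1}\subset I_t$ of size $|I_t|/p$. The last set is a singleton, $I_{p+1}=\{i^*\}$. Define

$$B_t=\operatorname{span}\{f_j\otimes e_i:j<t,\ i\in I_{j+1}\}.$$

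Then $0\le m-\dim B_t\le2|I_t|/p$.

Each round of stage $t\le p$ is independently a *test* with probability $\eta$. A test presents $\xi_t\otimes e_i$ with $i$ uniform in $I_t$. Any other round presents a uniformly random basis vector of $B_t$, or zero if $t=1$. The stage ends after $\Delta|I_t|$ tests.

*The benchmark.* All vectors other than tests lie in $B_p$. So $\lambda_{m+1}(C_N)$ is at most the largest number of occurrences of a single test vector. For large $\Delta$, this has expectation at most $2\Delta$, regardless of $\eta$. Hence $\mathbb E\|R_N\|\le2\alpha\Delta+\alpha_0$.

*The loss.* The learner chooses $P_n$ before the type of the round is drawn. Therefore

$$\mathbb E\sum_{\text{tests}}\|P_nP_{B_t}\|_F^2\le\frac{\eta m}{1-\eta}\,\mathbb E\operatorname{tr}R_N\le\frac{\eta md}{1-\eta}(2\alpha\Delta+\alpha_0).$$

Choose $\eta$ so that this is at most $\Delta/2$. Expanding the square gives

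$$\|P_n-P_{B_t^\perp}\|_F^2=m-\dim B_t+2\|P_nP_{B_t}\|_F^2 .$$

In a test of stage $t$, given the past and $I_1,\dots,I_t$, the indices $i$ and $i^*$ are independent and uniform in $I_t$. The vectors $\xi_t\otimes e_i$ are orthogonal and have norm at most 1. Hence

$$\mathbb E\sum_{\text{tests with }i=i^*}\|(P_n-P_{B_t^\perp})x_n\|^2\le\mathbb E\sum_{\text{tests}}\frac{\|P_n-P_{B_t^\perp}\|_F^2}{|I_t|^2}\le3\Delta .$$

Take $u=p^{-1/2}\sum_jf_j\otimes e_{i^*}$. Each stage has $\Delta$ tests with $i=i^*$ in expectation. In each such test,

$$|u^\top P_{B_t^\perp}x_n|=\frac1{\pi\sqrt p}\sum_{j>t}\frac1{j-t}\ge\frac{\ln(p-t+1)}{\pi\sqrt p}.$$

Using $(x+y)^2\ge x^2/2-y^2$, we obtain

$$2\alpha\Delta+\alpha_0\ge\mathbb E\,u^\top R_Nu\ge\frac{\Delta}{2\pi^2p}\sum_{t=1}^p\ln^2t-3\Delta .$$

Letting $\Delta\to\infty$ gives $\alpha=\Omega(\log^2p)=\Omega((\log\log d)^2)$. □
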